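# Systematic Reasoning Beyond Finite Composition Tables With Epistemic Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A model that reasons systematically should remain correct on inference chains of every length. Epistemic Graph Neural Networks (EpiGNNs) were designed for this purpose, and they can simulate propagation with a finite composition table. However, a handful of rules can already generate infinitely many different relationships. We ask which reasoning tasks an EpiGNN with min-pooling can fit, with one set of parameters and zero margin loss, at all lengths. We show that the forward model, with rational output embeddings, is exactly as powerful as a bounded-error *two-way* probabilistic automaton. The proof also answers a question of Yakaryılmaz and Say: such automata can always be replaced by one-way automata that restart. Nevertheless, the backward pass adds power. For three natural rules about trees, a forward-backward model with six coordinates succeeds, while every forward model fails. For invertible relations we obtain a complete answer: either model succeeds if and only if the group generated by the relations is virtually abelian. Finally, we give a rule set that can be fitted with product pooling but not with min-pooling.

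## 1 Introduction

Benchmarks for systematic reasoning train a model on short inference chains and test it on long ones. When a model fails such a test, there are two possible explanations. Training may have missed the right parameters, or there may be no parameters that work at all lengths. This paper is about the second possibility.

We study the EpiGNN of Khalid & Schockaert (2025). Its node embeddings are probability distributions over latent primitive relations, which are composed bilinearly. Several low-dimensional models, called facets, are trained together with a margin loss on cross-entropies. Khalid and Schockaert prove that the forward model can simulate directional algebraic closure for a finite composition table. They also note that composing a path from left to right may lead through relationships that have no name. Their architecture has two remedies for this: the latent relations themselves, and a backward pass whose results are combined with those of the forward pass along a path. This raises a basic question: *Which rules can be applied at every length by these means, and could enough latent relations replace the backward pass?*

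It is tempting to answer that only finite tables can be handled. On a chain, the forward model resembles a one-way probabilistic automaton, and such automata recognise only regular languages when a gap is required (Rabin, 1963). However, the EpiGNN imposes its margin on *logarithms* of probabilities. It can therefore compare two probabilities that both tend to zero, which changes the answer. Our main contributions are as follows:

- We characterise the forward model in terms of two-way probabilistic automata. Along the way, we show that one-way automata with restart are as powerful as two-way automata, which was left open by Yakaryılmaz & Say (2011).
- We show that no number of facets or primitive relations can replace the backward pass.
- We determine which systems of invertible relations the two models can handle. The same classification follows for bounded-error two-way probabilistic automata with unlimited running time.
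- We show that min-pooling and product pooling differ in expressivity, even on a single path.

## 2 Reasoning about chains of arbitrary length

### 2.1 Reasoning tasks

Let $\Sigma$ be a finite set of edge relations. A *chain* is a word $w=r_1\dots r_k$ over $\Sigma$ with $k\ge2$. We identify it with the facts $r_i(e_{i-1},e_i)$, where $e_0$ is the head entity and $e_k$ is the tail entity. A *task* is a set $\Lambda$ of chains. The model has to predict the output relation $\mathsf{yes}$ on $\Lambda$ and the output relation $\mathsf{no}$ on all other chains.

We write $r\leftarrow r_1;\dots;r_j$ for the simple path rule which infers $r$ between the ends of a path labelled $r_1,\dots,r_j$. A rule set and a target relation $r$ define the task of deciding whether $r(e_0,e_k)$ is entailed. Finite rule sets define the context-free tasks, whereas a finite composition table, applied from left to right, only decides regular ones.

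**Example 1.** In a tree, moving to a child and then to the parent leads back to the same entity. Let $\mathcal K_{\rm tree}$ consist of the rules
$$\mathit{same}\leftarrow \mathit{child};\mathit{parent}\qquad \mathit{same}\leftarrow \mathit{child};\mathit{same};\mathit{parent}\qquad \mathit{same}\leftarrow \mathit{same};\mathit{same}.$$
The chains that entail *same* are the balanced bracket words. Let $\mathcal K_{\rm line}$ also contain the first two rules with *child* and *parent* exchanged. Then *same* is entailed whenever these two relations occur equally often. Finally, let $\mathcal K_{\rm free}$ contain the rules of $\mathcal K_{\rm line}$ for two different pairs of inverse relations. Then *same* is entailed when the chain is trivial in the free group of rank two.

### 2.2 The model

We recall the EpiGNN, specialised to chains. There are $m$ facets, each of dimension $n$. We write $\delta_j$ for the $j$th one-hot vector. A facet has a probability vector $\mathbf r$ for every $r\in\Sigma\cup\{\mathsf{yes},\mathsf{no}\}$, and probability vectors $\mathbf a_{ij}$ with $\mathbf a_{1j}=\delta_j$. Composition is defined by
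$$\phi(\mathbf u,\mathbf v)=\sum_{i,j}\mathbf u(i)\,\mathbf v(j)\,\mathbf a_{ij}.$$
Unless stated otherwise, the pooling operator $\psi$ takes the coordinate-wise minimum and normalises it to sum to 1. The forward and backward embeddings are updated by
$$\mathbf e_i^{(l)}=\psi\big(\mathbf e_i^{(l-1)},\phi(\mathbf e_{i-1}^{(l-1)},\mathbf r_i)\big),\qquad \bar{\mathbf e}_i^{(l)}=\psi\big(\bar{\mathbf e}_i^{(l-1)},\phi(\mathbf r_{i+1},\bar{\mathbf e}_{i+1}^{(l-1)})\big).$$
The anchors $\mathbf e_0^{(l)}$ and $\bar{\mathbf e}_k^{(l)}$ always equal $\delta_1$, and all other embeddings are initially uniform. After $L$ layers, the *forward model* outputs $\mathbf s=\mathbf e_k^{(L)}$. The *forward-backward model* outputs
$$\mathbf s=\psi\big(\{\mathbf e_k^{(L)},\bar{\mathbf e}_0^{(L)}\}\cup\{\phi(\mathbf e_i^{(L)},\bar{\mathbf e}_i^{(L)}) \mid 0<i<k\}\big).$$
The cost $\mathrm{CE}(r)$ of an answer $r$ is the sum over all facets of $-\sum_c\mathbf r(c)\log\mathbf s(c)$, where $0\log0=0$. A chain is *fitted with margin* $\Delta$ if $\mathbf s$ is defined in every facet, and the cost of the correct answer is finite and at least $\Delta$ below that of the other answer. In other words, the margin loss is zero.

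We say that a choice of parameters **solves** $\Lambda$ if there is a $\Delta>0$ with the following property: for every $k$, some depth $L\ge k$ fits all chains of length at most $k$ with margin $\Delta$. Our negative results hold under this weak requirement. Our constructions with min-pooling work at *every* depth $L\ge k$.

Allowing the edge relations as further wrong answers would change nothing. We can add a facet in which they are embedded as $\delta_2$ and both outputs as $\delta_3$, with $\mathbf a_{i1}=\delta_i$ and $\mathbf a_{ij}=\delta_3$ for $i,j\ge2$. This facet outputs $\delta_3$, which gives every edge relation infinite cost.

## 3 The expressivity of EpiGNNs

Table 1 shows what our results imply for Example 1. All proofs are given in the appendix.

*Table 1: Which methods solve the tasks from Example 1.*

| Rule set | Finite table | Forward model | Forward-backward model |
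|---|---|---|---|
| $\mathcal K_{\rm line}$ | no | **yes** | **yes** |
| $\mathcal K_{\rm tree}$ | no | no | **yes** |
| $\mathcal K_{\rm free}$ | no | no | no |

**Forward model.** A *non-negative series* is a function $w\mapsto\alpha A_w\beta$, where $A_w=A_{r_1}\cdots A_{r_k}$ and the vectors $\alpha,\beta$ and matrices $A_r$ are non-negative.

A *two-way probabilistic automaton* has finitely many states and a read-only head, which moves at random in both directions between two end markers. It recognises $\Lambda$ with bounded error if, for some $\varepsilon>0$, it accepts with probability at least $\frac12+\varepsilon$ on $\Lambda$ and at most $\frac12-\varepsilon$ elsewhere. We do not limit its running time. A *one-way automaton with restart* is the special case which reads its input from left to right and then accepts, rejects or starts afresh.

**Proposition 1.** *For every task $\Lambda$, the following are equivalent.*

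- *(a) A forward model with rational embeddings of $\mathsf{yes}$ and $\mathsf{no}$ solves $\Lambda$.*
- *(b) There are non-negative series $f,g$ with $f>2g$ on $\Lambda$ and $g>2f$ on all other chains.*
- *(c) A one-way automaton with restart recognises $\Lambda$ with bounded error.*
- *(d) A two-way probabilistic automaton recognises $\Lambda$ with bounded error.*

*The equivalence also holds when all parameters, weights and probabilities are required to be rational.*

The main step is from (d) to (b). The acceptance probability of a two-way automaton is a ratio of two sums over spanning forests of its configuration graph. Both sums can be accumulated in one pass, without subtraction.

**Forward-backward model.** Since one forward pass can imitate any number of random passes in both directions, one might expect the backward pass to be redundant. This is not the case.

**Proposition 2.**

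- *(a) Every task solved by a forward model is solved by a forward-backward model.*
- *(b) For any prescribed margin, the task of $\mathcal K_{\rm tree}$ is solved by a forward-backward model with $m=1$ and $n=6$.*
- *(c) No forward model solves this task, for any $m$, $n$ and real parameters.*

The additional power comes from taking a minimum over the entities of the chain, which can detect a single entity that lies above the head. A forward model only forms sums, in which one bad position can be hidden among many good ones. In particular, the forward-only variant, which Khalid & Schockaert (2025) use for link prediction, is strictly weaker than their full model.

**Invertible relations.** Suppose that the edge relations describe reversible moves, so that we have a surjective monoid homomorphism $\pi:\Sigma^*\to G$ onto a group. The task $\Lambda_G=\{w\mid\pi(w)=1\}$ asks whether the head and tail must coincide. Recall that $G$ is *virtually abelian* if it has an abelian subgroup of finite index.

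**Proposition 3.** *For every finitely generated group $G$, the following are equivalent.*

- *(a) $G$ is virtually abelian.*
- *(b) A two-way probabilistic automaton recognises $\Lambda_G$ with bounded error.*
- *(c) A forward model solves $\Lambda_G$.*
- *(d) A forward-backward model solves $\Lambda_G$.*

For instance, an EpiGNN can decide whether a sequence of steps and quarter turns on an infinite grid returns an agent to its initial pose. It cannot decide whether a grid walk is closed and encloses zero signed area, which is the task of the Heisenberg group. In the latter case, chains of length $k$ express only polynomially many relationships, so the obstacle cannot be found by counting them. We show instead that any model of this kind is nearly blind to the order of certain blocks of relations.

**Pooling.** The simulation result of Khalid & Schockaert (2025) holds both for min-pooling and for the normalised coordinate-wise product. Beyond finite tables, these operators differ. For $\Sigma=\{a,b\}$, let $\Lambda_{\rm rev}$ contain the chains that differ from their reversal and have an $a$ at the first position of difference. This task is context-free, so it is defined by finitely many simple path rules.

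**Proposition 4.** *The task $\Lambda_{\rm rev}$ is solved by a forward-backward model with product pooling, $m=1$ and $n=6$. It is not solved by any model with min-pooling.*

## 4 Related work

**Expressivity of relational models.** Head-conditioned GNNs have been characterised in terms of colour refinement and logic (Huang et al., 2023). Such characterisations allow general update functions, whereas our limits come from the specific operations of the EpiGNN. For finite spatial and temporal calculi, propagation is well understood through distributive subalgebras (Long & Li, 2015). Closer to our approach, Merrill et al. (2020) compare recurrent networks with weighted automata followed by a decoder. We are not aware of earlier work on the effect of the cross-entropy margin or the backward pass on the expressivity of EpiGNNs.

**Probabilistic automata.** The idea of counting by comparing exponentially small probabilities is due to Freivalds (1981). Anselmo & Bertoni (1994) related two-way automata to quotients of rational series. What we need, and obtain from the forest formula for Markov chains, is a quotient of series with *non-negative matrices*. Yakaryılmaz & Say (2011) showed that restart is equivalent to postselection, which is essentially the equivalence of (b) and (c) in Proposition 1. They left the comparison with (d) open, and Dimitrijevs & Yakaryılmaz (2018) later gave evidence for equality.

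**Word problems and lower bounds.** Ravikumar (1992) showed that two-way probabilistic automata can simulate deterministic blind counter machines. This already gives the implication from (a) to (b) in Proposition 3; see Elder et al. (2008) for the connection with groups. He also studied automata with a pebble, which plays a role similar to the entity at which our two passes meet. The lower bound in Proposition 4 adapts the counting argument of Dwork & Stockmeyer (1992). That argument restricts the growth of a group, and thus does not exclude nilpotent groups. Our interchangeable blocks are reminiscent of the identities satisfied by triangular tropical matrices (Izhakian & Margolis, 2010).

## 5 Conclusions

We have studied which tasks an EpiGNN can fit at all lengths. Its margin loss takes the forward model beyond finite composition tables, to exactly the power of two-way probabilistic automata. The backward pass strictly adds to this power. For invertible relations, however, both models stop at the virtually abelian groups.

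**Limitations.** Our results concern the existence of parameters, and we do not claim that training finds them. The positive results are for chains, and they use exact zeros and very small probabilities. The negative results apply to any class of graphs that includes all chains, but the first failure may occur on a very long chain. We do not characterise the forward-backward model on arbitrary tasks. Proposition 4 concerns exact product pooling, without the smoothing constant used in practice.

## A Message passing on chains

For a facet and a chain, define the probability vectors
$$\mathbf x_0=\mathbf y_k=\delta_1,\qquad \mathbf x_i=\phi(\mathbf x_{i-1},\mathbf r_i),\qquad \mathbf y_{i-1}=\phi(\mathbf r_i,\mathbf y_i).$$
Let $F_r$ be the matrix of $\mathbf v\mapsto\phi(\mathbf v,\mathbf r)$ on row vectors, and let $B_r$ be the matrix of $\mathbf v\mapsto\phi(\mathbf r,\mathbf v)$ on column vectors. Then $\mathbf x_i$ is the first row of $F_{r_1}\cdots F_{r_i}$, and $\mathbf y_i$ is the first column of $B_{r_{i+1}}\cdots B_{r_k}$. The actual embeddings differ from these vectors, because each entity also pools its own previous state. This appendix accounts for the difference.

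### A.1 Arbitrary parameters

**Lemma 1.** *The embedding $\mathbf e_i^{(l)}$ has the same support as $\mathbf x_i$ for $l\ge i$, and converges to $\mathbf x_i$ as $l\to\infty$. The same holds for $\bar{\mathbf e}_i^{(l)}$ and $\mathbf y_i$, with $l\ge k-i$.*

*Proof.* Pooling intersects supports. By induction on $l$, the support of $\mathbf e_i^{(l)}$ therefore contains that of $\mathbf x_i$, with equality when $l\ge i$.

We show convergence by induction on $i$. Let $\xi$ be the least positive coordinate of $\mathbf x_i$, and let $t_l>0$ be the largest number with $\mathbf e_i^{(l)}\ge t_l\mathbf x_i$. Fix $0<\varepsilon<\frac12$. By induction, the message sent to $e_i$ is eventually at least $(1-\varepsilon)\mathbf x_i$. From then on,
$$t_{l+1}\ge\min(t_l,1-\varepsilon)/Z_l,$$
where $Z_l\le1$ is the normalising constant. If $t_l<1-2\varepsilon$, then the message exceeds $\mathbf e_i^{(l)}$ by at least $\varepsilon\xi$ in a coordinate attaining $t_l$. In that case $Z_l\le1-\varepsilon\xi$. Hence $t_l$ grows geometrically until it reaches $1-2\varepsilon$, and it never falls below this value again. As $\varepsilon$ is arbitrary and both vectors sum to 1, we obtain $\mathbf e_i^{(l)}\to\mathbf x_i$. The backward case is symmetric. ∎

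Define the *limit output* $\mathbf o(w)$ of a facet as $\mathbf x_k$ in the forward model. In the forward-backward model, define it as the unnormalised minimum of $\mathbf x_k$, $\mathbf y_0$ and the vectors $\phi(\mathbf x_i,\mathbf y_i)$ for $0<i<k$. Let the *score* $S_r(w)$ be the sum over all facets of $\sum_c\mathbf r(c)\log\mathbf o(w)(c)$.

**Lemma 2.** *Suppose a model solves $\Lambda$ with margin $\Delta$, and let $\eta=\Delta/(2m)$.*

- *(a) On every chain, the score of the correct answer is finite and exceeds the other score by at least $\Delta$.*
- *(b) If $e^{-\eta}\mathbf o(w)\le\mathbf o(w')\le e^{\eta}\mathbf o(w)$ in every facet, then $w$ and $w'$ have the same answer.*

*Proof.* Every chain is fitted at infinitely many depths. By Lemma 1, the outputs at these depths have the support of $\mathbf o(w)$ and converge to its normalisation. Normalising shifts both scores equally, which gives (a).

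For (b), suppose the answers differ. The supports agree, so by (a) both scores are finite on both chains. Each score changes by at most $m\eta=\Delta/2$. Thus $S_{\mathsf{yes}}-S_{\mathsf{no}}$ changes by at most $\Delta$, whereas (a) requires a change of at least $2\Delta$. ∎

### A.2 Parameters that work at every depth

Call a facet *leaky* if its coordinates consist of $1$, a sink $\bot$ and a set of *live* coordinates, such that:

- $\mathbf a_{j1}=\delta_j$ and $\mathbf a_{j\bot}=\mathbf a_{\bot j}=\delta_\bot$ for all $j$;
- $\mathbf a_{ij}(1)=0$ for all live $i,j$;
- every edge relation has $\mathbf r(1)=0$ and total live mass at most $q=1/(4n^2)$.

**Lemma 3.** *In a leaky facet, for $l\ge i\ge1$, the embedding $\mathbf e_i^{(l)}$ has first coordinate $0$ and positive sink mass. Its live part is that of $\mathbf x_i$ multiplied by a scalar in $[1,2n]$. The symmetric statement holds for the backward embeddings.*

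*Proof.* Write $|\mathbf v|$ for the live mass of $\mathbf v$. A message $\phi(\mathbf v,\mathbf r)$ has first coordinate 0 and live mass at most $q(\mathbf v(1)+|\mathbf v|)$. This gives the first claim, for all $i,l\ge1$. It also gives $|\mathbf x_i|\le q$ for $i\ge1$.

We first bound the normalising constants. Let $M_l=\max_{i\ge l}|\mathbf e_i^{(l)}|$ for $1\le l\le k$. In layer 1, the sink contributes $1/n$ to the normalising constant, so $M_1\le nq\le\frac14$. For $2\le l\le i$, both pooled vectors have sink mass at least $1-M_{l-1}$. The normalising constant is thus at least $1-M_{l-1}$, and
$$M_l\le \frac{qM_{l-1}}{1-M_{l-1}}\le \frac{M_{l-1}}2.$$
It follows that $\prod_l(1-M_l)\ge1-\sum_lM_l\ge\frac12$. We now distinguish three cases.

*Case $l<i$.* We claim that $\mathbf e_i^{(l)}\ge2n\,\mathbf x_i$ on the live coordinates. For $l=0$, this holds because $1/n\ge2nq$. For $l\ge1$, it holds for both pooled vectors by induction, since the live part of $\mathbf x_i$ is a non-negative linear function of the live part of $\mathbf x_{i-1}$. Normalisation only increases their minimum.

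*Case $l=i$.* For $i=1$, the minimum selects $\mathbf r_1$ on the live coordinates, and the scalar lies in $[1,n]$. For $i\ge2$, the message has scalar at most $2n$ by induction. By the previous case, the minimum selects the message on the live coordinates. Normalisation multiplies the scalar by a number in $[1,(1-M_{i-1})^{-1}]$. Hence the scalar lies between 1 and $n\prod_{j<i}(1-M_j)^{-1}\le2n$.

*Case $l>i$.* By induction, the two pooled vectors have scalars $t\le t'$ in $[1,2n]$. The result has scalar $t/(1-(t'-t)|\mathbf x_i|)$. This lies in $[t,t']$, because $t'|\mathbf x_i|\le1$. ∎

**Lemma 4.** *Let $A_r$, for $r\in\Sigma$, be non-negative $d\times d$ matrices. There is a facet of dimension $d^2+2$ such that, in both models and for all $L\ge k$, the live part of $\mathbf s$ is a positive multiple of $A_w$.*

*Proof.* Take a leaky facet whose live coordinates are the pairs of matrix indices. Let $(p,p')$ and $(p',p'')$ compose to $(p,p'')$, and let all other live pairs compose to $\bot$. On live parts, $\phi$ is then matrix multiplication. Give $\mathbf r$ the live part $\lambda A_r$, for a sufficiently small rational $\lambda>0$. By Lemma 3, every vector that enters $\mathbf s$ has positive sink mass, and its live part is a positive multiple of $A_w$. The same then holds for their normalised minimum. ∎

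## B Forward model: Proof of Proposition 1

Non-negative series are closed under sums and pointwise products, by taking direct sums and Kronecker products. Moreover, on non-empty words, two series $f,g$ can be written as two entries in the same row of one product $A_w$. To see this, take a direct sum so that $f$ and $g$ differ only in their final vectors $\beta_f,\beta_g$. Add two target indices with zero rows and with columns $A_r\beta_f$ and $A_r\beta_g$. Then add a source index with zero column, whose row is the $\alpha$-weighted sum of the original rows.

We use two classical results.

- *The forest formula* (see Pitman & Tang, 2018). Consider a finite Markov chain and a set $R$ of states which can be reached from every state. A forest assigns a successor to each state outside $R$, without creating cycles. Its weight is the product of the corresponding transition probabilities. The total weight of all forests is positive. The probability that the chain, started at $v$, first enters $R$ at $v'$ is the fraction of this weight carried by the forests in which $v$ leads to $v'$.
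- *Büchi's theorem* (Büchi, 1960). A set of finite words that is definable in monadic second-order logic is recognised by a deterministic finite automaton.

**Lemma 5.** *The acceptance probability of a two-way probabilistic automaton equals $f/(f+g)$ for some non-negative series $f,g$ with $f+g>0$.*

*Proof.* On input $w$, the automaton is a Markov chain on configurations, i.e. pairs of a state and a tape cell. Let $R$ contain the accepting configurations and those from which no accepting configuration can be reached. Every configuration can reach $R$. Let $f(w)$ be the weight of the forests in which the initial configuration leads to an accepting one, and let $g(w)$ be the weight of the other forests. By the forest formula, it remains to show that $f$ and $g$ are non-negative series.

Encode a forest of positive weight by annotating every tape cell, including the end markers. For each state, the annotation gives either the mark "root" or a transition that has positive probability on the symbol in that cell. There are finitely many annotations. The weight of an annotation is the product of the probabilities of its transitions, so the weight of the forest is the product of the weights of its annotations.

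An annotated word encodes a forest counted by $f$ if and only if three conditions hold: the roots are exactly $R$, every configuration leads to a root, and the initial configuration leads to an accepting root. These conditions only involve reachability, either along all transitions of positive probability or along the selected ones. Reachability is definable in monadic second-order logic, since a set of configurations is given by one set of cells per state. Hence a deterministic automaton recognises these annotated words.

For a tape symbol $\sigma$, let $A_\sigma(p,p')$ be the total weight of the annotations of $\sigma$ which take this deterministic automaton from $p$ to $p'$. Multiply these matrices along the tape, starting from its initial state and summing over its final states. By determinism, each forest is counted once, so the result is $f(w)$. The matrices of the end markers are absorbed into $\alpha$ and $\beta$. The argument for $g$ is the same. ∎

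*Proof of Proposition 1.*

(a)⇒(b). Choose an integer $D$ which clears the denominators of the output embeddings and satisfies $e^{D\Delta}>2$. Then $f=\exp(DS_{\mathsf{yes}})$ and $g=\exp(DS_{\mathsf{no}})$ are products of entries of the matrices $F_w$, and thus non-negative series. Lemma 2(a) gives the required inequalities.

(b)⇒(a). Write $f$ and $g$ as entries of $A_w$ and apply Lemma 4. Embed $\mathsf{yes}$ and $\mathsf{no}$ as the one-hot vectors of these two entries. This gives margin $\log2$, and copies of the facet give any larger margin.

(b)⇒(c). Write $f$ and $g$ as entries in one row of $A_w$. Scale all $A_r$ by a common rational $\lambda>0$ to make them substochastic, and send the missing probability to a new absorbing state. Start from the source index. At the end of the input, accept in the target index of $f$, reject in that of $g$, and restart otherwise. One round accepts with probability $\lambda^kf(w)$ and rejects with probability $\lambda^kg(w)$. The overall acceptance probability is $f/(f+g)$, so the error is below $\frac13$.

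(c)⇒(d) is immediate.

(d)⇒(b). By Lemma 5, there are series $f,g$ and a constant $t>1$ with $f>tg$ on $\Lambda$ and $g>tf$ elsewhere. Raise both to a sufficiently high power.

All of these constructions preserve rationality. ∎

Words of length below two can be handled in the finite control, so the equivalence of (c) and (d) holds for arbitrary languages.

## C Interchangeable blocks

This appendix contains the argument behind the lower bounds in Propositions 2 and 3. Fix a model that solves some task, and let $\eta$ be as in Lemma 2. Let $\mu(r)$ be the direct sum of the matrices $F_r$ and $B_r$ of all facets. Let $d$ be its size, and extend $\mu$ multiplicatively to words. Each coordinate of a limit output is a minimum of *terms*
$$\tau(w)=\alpha\,\mu(r_1\dots r_i)\,P\,\mu(r_{i+1}\dots r_k)\,\beta,\tag{1}$$
where $\alpha,P,\beta$ are non-negative. The list of terms depends on $w$ only through its length. In the forward model, there is only one term per coordinate.

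The *pattern* $[w]$ of a word is the Boolean matrix that marks the positive entries of $\mu(w)$. The patterns of non-empty words form a finite semigroup $\mathcal S$. We use the standard fact that the minimal ideal of a finite semigroup contains an idempotent $E$, and that $\mathcal H=E\mathcal SE$ is then a group with identity $E$. Let $W$ be the set of non-empty words with pattern $E$. It is closed under concatenation. For $z\in W$ and any word $v$, we have
$$[zvz]\in\mathcal H\qquad\text{and}\qquad(zvz)^{|\mathcal H|}\in W.\tag{2}$$

View $E$ as a directed graph, which is transitive because $E^2=E$. Call an edge $(p,p')$ *internal* if $(p',p)$ is also an edge. The internal edges form an equivalence relation on the vertices with loops. Transitivity has two consequences:

- A walk that leaves a vertex along a non-internal edge never returns to it. Every walk thus has at most $d$ non-internal edges.
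- A walk between two vertices of one class stays in that class. Restricting $\mu$ to a class is thus multiplicative on $W$, and it yields strictly positive matrices.

Call $U,V\in W$ *twins* if they have the same length and the entries of $\mu(U)$ and $\mu(V)$ agree within a factor $e^{\eta/2}$ on every internal edge. If $U,V$ are twins and $y\in W$, then $Uy,Vy$ are also twins.

**Lemma 6.** *For $u,v,z\in W$ and all sufficiently large $T$, the words $z^Tuz^Tvz^T$ and $z^Tvz^Tuz^T$ are twins.*

*Proof.* Restrict $\mu$ to one class. By Perron's theorem, there is a $\rho>0$ such that $\rho^{-T}\mu(z)^T$ converges to $\mathbf b\mathbf c^\top$, for positive vectors $\mathbf b,\mathbf c$. After division by $\rho^{3T}$, the matrices of both words converge to the same positive matrix
$$(\mathbf c^\top\mu(u)\mathbf b)\,(\mathbf c^\top\mu(v)\mathbf b)\,\mathbf b\mathbf c^\top.$$
The ratios of corresponding entries therefore tend to 1, in each of the finitely many classes. ∎

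Twins may differ greatly on non-internal edges. The next lemma shows that this can only matter at a bounded number of positions.

Fix twins $U,V$ and consider a chain $w=w'X_1\dots X_Nw''$, where $X_j\in\{U,V\}$ and $w',w''$ are arbitrary words. Let $w^j$ be obtained by replacing $X_j$ with its twin. Call $j$ *raising* for $w$ if $\mathbf o(w^j)(c)>e^\eta\,\mathbf o(w)(c)$ for some coordinate $c$ of some facet. Call it *lowering* if $\mathbf o(w^j)(c)<e^{-\eta}\,\mathbf o(w)(c)$ for some such coordinate.

**Lemma 7.** *There is a constant $C$, depending only on the model and on $U,V$, such that every such chain has at most $C$ raising positions. In the forward model, it also has at most $C$ lowering positions.*

*Proof.* Fix a coordinate $c$ of a facet, and choose a term (1) with $\tau(w)=\mathbf o(w)(c)$. Then $\mathbf o(w^j)(c)\le\tau(w^j)$, with equality in the forward model. The matrix $P$ lies strictly inside at most one block $X_j$. We set this block aside and consider the others.

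If $\tau(w)=0$, then $\tau(w^j)=0$, since twins have the same pattern. Otherwise, expand $\tau(w)$ as a sum over sequences of matrix indices, treating each remaining block as a single matrix. Dividing by $\tau(w)$ gives a probability distribution on these sequences. Let $\nu_j$ be the probability that block $j$ is crossed along a non-internal edge. The blocks on each side of $P$ trace a walk in $E$, so $\sum_j\nu_j\le2d$.

Let $\Gamma$ be the largest ratio, in either direction, between corresponding positive entries of $\mu(U)$ and $\mu(V)$. The ratio $\tau(w^j)/\tau(w)$ is the expected factor by which the entry used in block $j$ changes. Hence
$$e^{-\eta/2}(1-\nu_j)\le\frac{\tau(w^j)}{\tau(w)}\le e^{\eta/2}+\Gamma\nu_j.$$
There is a $\theta>0$, depending only on $\eta$ and $\Gamma$, such that this ratio lies in $[e^{-\eta},e^\eta]$ whenever $\nu_j\le\theta$. At most $2d/\theta$ positions have $\nu_j>\theta$. Summing over all coordinates, we can take $C=mn(1+2d/\theta)$. ∎

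## D Forward-backward model: Proof of Proposition 2

**Part (a).** For each facet of the forward model, apply Lemma 4 to the matrices $F_r$. For each output relation $r$, place the mass $\mathbf r(c)$ on the live coordinate $(1,c)$. The cost of $r$ in the new model is $-S_r(w)$ plus a finite number that does not depend on $r$. The claim follows from Lemma 2(a).

**Part (b).** The *height* of a word is its number of *child* edges minus its number of *parent* edges. Let $H_i$ be the height of $r_1\dots r_i$. Put $H=H_k$ and $M=\min_{0<i<k}H_i$. Note that $M\le1$, and that the chain entails *same* if and only if $H=0$ and $M\ge0$.

Take a leaky facet with the live coordinates $+,-,\mathsf z,\mathsf u$. Let $K>1$ and $\kappa=K^{-1/8}$. We specify the live parts of its vectors, and place all remaining mass on $\bot$:
$$\mathbf a_{++}:\ \tfrac12\delta_++\tfrac\kappa2\delta_{\mathsf u},\qquad \mathbf a_{--}:\ \tfrac12\delta_-+\tfrac\kappa2\delta_{\mathsf u},\qquad \mathbf a_{+-}:\ \tfrac12\delta_{\mathsf z},$$
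$$\mathit{child}:\ \lambda K\delta_++\lambda K^{-1}\delta_-,\qquad \mathit{parent}:\ \lambda K^{-1}\delta_++\lambda K\delta_-,$$
$$\mathsf{yes}:\ \tfrac14\delta_{\mathsf z}+\tfrac38\delta_++\tfrac38\delta_-,\qquad \mathsf{no}:\ \delta_{\mathsf u}.$$
All other live pairs compose to $\bot$, and $\lambda>0$ satisfies $\lambda(K+K^{-1})\le1/144$. For $0<i<k$, we have
$$\mathbf x_i(\pm)=2(\lambda/2)^iK^{\pm H_i},\qquad \mathbf y_i(\pm)=2(\lambda/2)^{k-i}K^{\pm(H-H_i)}.$$
The coordinates $+,-,\mathsf z,\mathsf u$ of $\phi(\mathbf x_i,\mathbf y_i)$ are therefore
$$2(\lambda/2)^k\,\big(K^{H},\ K^{-H},\ K^{2H_i-H},\ \kappa(K^H+K^{-H})\big).$$
The vectors $\mathbf y_0$ and $\mathbf x_k$ coincide with the cases $i=1$ and $i=k-1$. By Lemma 3, for any $L\ge k$, the live parts that are actually pooled differ from these by scalars in $[1,144]$. Hence
$$\mathrm{CE}(\mathsf{no})-\mathrm{CE}(\mathsf{yes})=\Big(\frac{2M-H}{4}-|H|+\frac18\Big)\log K+\epsilon,\qquad|\epsilon|\le\log288.$$
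The coefficient of $\log K$ is at least $\frac18$ if $H=0$ and $M\ge0$. It is at most $-\frac38$ if $H=0$ and $M<0$. It is at most $\frac58-\frac34|H|\le-\frac18$ if $H\ne0$. Taking $K$ large gives any prescribed margin.

**Part (c).** Suppose a forward model solves the task, and use the notation of Appendix C. Apply (2) with $v$ a long run of *child* edges, and again with a long run of *parent* edges. This gives words $u_0,v_0\in W$ of positive and negative height. After replacing them by suitable powers, their heights are opposite.

Let $D=\max(|u_0|,|v_0|)$, and apply Lemma 6 to $u=u_0^{D+1}$, $v=v_0^{D+1}$ and $z=u_0v_0$. We obtain twins
$$U=z^Tuz^Tvz^T,\qquad V=z^Tvz^Tuz^T,$$
both of height 0. In $U$, the height is non-negative after every factor $u_0$ or $v_0$, so every prefix of $U$ has height at least $-D$. In contrast, the prefix $z^Tv$ of $V$ has height below $-D$.

Thus $w=\mathit{child}^D\,U^N\mathit{parent}^D$ entails *same*, while none of the chains $w^j$ does. By Lemma 2(b), each of the $N$ positions is raising or lowering. This contradicts Lemma 7 when $N>2C$. ∎

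## E Invertible relations: Proof of Proposition 3

(a)⇒(b). The group $G$ has a subgroup $\mathbb Z^\ell$ of finite index, for some $\ell\ge0$. Fix representatives of its right cosets, including 1. Write $\pi(w)$ as an element $v(w)\in\mathbb Z^\ell$ times a representative. A deterministic automaton can track the coset, and each of its transitions adds a fixed vector to $v(w)$. Hence, with $K=8\ell+3$,
$$f(w)=4\ell+1,\qquad g(w)=\sum_{j=1}^{\ell}\big(K^{v_j(w)}+K^{-v_j(w)}\big)+K\cdot\mathbf 1[\pi(w)\notin\mathbb Z^\ell]$$
are non-negative series. If $\pi(w)=1$, then $g(w)=2\ell$, and otherwise $g(w)\ge K$. Condition (b) of Proposition 1 is thus satisfied.

(b)⇒(c) follows from Proposition 1, and (c)⇒(d) from Proposition 2(a).

(d)⇒(a). Using the notation of Appendix C, we show that $\pi(W)$ is an abelian subgroup of finite index. Consider
$$\Pi=\{(\pi(w),[w])\mid w\text{ non-empty},\ [w]\in\mathcal H\}\subseteq G\times\mathcal H.$$
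This set is closed under products. It projects onto $G$ by (2), because $\pi(zvz)$ ranges over $G$ as $v$ varies. Given $x\in\Pi$, choose $y\in\Pi$ whose first component is inverse to that of $x$. Then $(xy)^{|\mathcal H|}$ is the identity, so $x^{-1}=y(xy)^{|\mathcal H|-1}\in\Pi$. Thus $\Pi$ is a group. Its subgroup $\Pi\cap(G\times\{E\})$ has finite index and projects onto $\pi(W)$. It follows that $\pi(W)$ is a subgroup of finite index in $G$.

Suppose that $\pi(u)$ and $\pi(v)$ do not commute, for some $u,v\in W$. Choose $z,y\in W$ with $\pi(z)=1$ and $\pi(y)=\pi(uv)^{-1}$. Appending $y$ to the words from Lemma 6 gives twins $U,V$ with $\pi(U)=1$ and $\pi(V)=\gamma\ne1$.

Let $N=2t+1$, and fix a word $w''$ with $\pi(w'')=\gamma^{-t}$. Consider the chains $X_1\dots X_Nw''$. Those with exactly $t$ copies of $V$ belong to $\Lambda_G$, and those with exactly $t+1$ copies do not. There are $\binom Nt$ chains of each kind, and $(t+1)\binom Nt$ pairs of opposite kinds that differ in one block. By Lemma 2(b), this block is raising for at least one member of the pair. Lemma 7 therefore gives
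$$(t+1)\binom Nt\le2C\binom Nt,$$
which is false for $t\ge2C$. Hence $\pi(W)$ is abelian. ∎

## F Pooling: Proof of Proposition 4

**Product pooling.** Use the coordinates $1,\bot,+,-,\mathsf z,\mathsf u$, with $\mathbf a_{1j}=\mathbf a_{j1}=\delta_j$ and
$$\mathbf a_{++}=\delta_+,\qquad\mathbf a_{--}=\delta_-,\qquad\mathbf a_{+-}=\tfrac12\delta_{\mathsf z}+\tfrac12\delta_\bot,\qquad\mathbf a_{-+}=\delta_{\mathsf u}.$$
All other pairs compose to $\bot$. Embed $a$ as $\frac23\delta_++\frac13\delta_-$ and $b$ as $\frac13\delta_++\frac23\delta_-$. Embed $\mathsf{yes}$ as $\delta_{\mathsf z}$ and $\mathsf{no}$ as $\delta_{\mathsf u}$.

Let $c_j=1$ if $r_j=a$ and $c_j=-1$ otherwise. For $i\ge1$, let $\rho_i^{(l)}=\log_2\big(\mathbf e_i^{(l)}(+)/\mathbf e_i^{(l)}(-)\big)$, and put $\rho_0^{(l)}=0$. Define $\sigma_i^{(l)}$ symmetrically for the backward embeddings. Product pooling gives
$$\rho_i^{(l)}=\rho_i^{(l-1)}+\rho_{i-1}^{(l-1)}+c_i,\qquad\rho_i^{(0)}=0.$$
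By Pascal's rule and symmetry, the values at depth $L$ are
$$\rho_i=\sum_{j\le i}\binom L{i-j+1}c_j,\qquad\sigma_i=\sum_{j>i}\binom L{j-i}c_j.$$
Now consider the binary logarithm of the ratio between the coordinates $\mathsf z$ and $\mathsf u$. For $\phi(\mathbf e_i^{(L)},\bar{\mathbf e}_i^{(L)})$, it equals $\rho_i-\sigma_i-1$. For $\mathbf e_k^{(L)}$, it equals
$$\sum_{l<L}\big(\rho_{k-1}^{(l)}-c_k-1\big)=\rho_k-2Lc_k-L.$$
For $\bar{\mathbf e}_0^{(L)}$, it similarly equals $-\sigma_0+2Lc_1-L$. Put $\omega_1=-L$ and $\omega_p=\sum_{i=1}^p\binom Li$ for $p\ge2$. Adding all contributions gives
$$\log_2\frac{\mathbf s(\mathsf z)}{\mathbf s(\mathsf u)}=\sum_{j\le k/2}(c_j-c_{k+1-j})(\omega_{k+1-j}-\omega_j)-(2L+k-1).$$
For $p\ge2$, $\omega_p$ is a polynomial in $L$ of degree $p$ with positive leading coefficient. If $w$ equals its reversal, the right-hand side tends to $-\infty$ as $L\to\infty$. Otherwise, it is dominated by the first position $j$ of difference, which contributes a term of degree $k+1-j\ge2$ with the sign of $c_j$. Every chain is thus fitted at all sufficiently large depths, for any fixed margin. As there are finitely many chains of each length, the model solves $\Lambda_{\rm rev}$.

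**Min-pooling.** By Proposition 2(a), it suffices to consider a forward-backward model. Suppose that it solves $\Lambda_{\rm rev}$. For a chain of length $k=2N$, write $\mathbf o=\min(\mathbf o_{\rm left},\mathbf o_{\rm right})$. Here $\mathbf o_{\rm left}$ is the minimum of $\mathbf y_0$ and the vectors $\phi(\mathbf x_i,\mathbf y_i)$ with $0<i\le N$, and $\mathbf o_{\rm right}$ is the minimum of the remaining vectors.

Each vector in the left minimum is a non-negative linear function of $\mathbf y_N$, whose coefficients depend only on the first half of the chain. Likewise, each vector in the right minimum is a non-negative linear function of $\mathbf x_N$, whose coefficients depend only on the second half.

Let $\xi$ be the least positive parameter. Every coordinate of $\mathbf x_N,\mathbf y_N,\mathbf o_{\rm left},\mathbf o_{\rm right}$ is either 0 or lies in $[\xi^{4N+1},1]$. Define the *signature* of the chain by recording which of these $4mn$ numbers are zero, and rounding the logarithms of the others down to multiples of $\eta/2$. The number of signatures is polynomial in $N$. For large $N$, there are thus distinct $u,v\in\{a,b\}^N$ such that $uu^R$ and $vv^R$ have the same signature, where $R$ denotes reversal.

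It follows that $\mathbf o_{\rm left}(uv^R)$ is within a factor $e^{\eta/2}$ of $\mathbf o_{\rm left}(uu^R)$. Moreover, $\mathbf o_{\rm right}(uv^R)$ is within a factor $e^{\eta/2}$ of $\mathbf o_{\rm right}(vv^R)$, and hence within a factor $e^\eta$ of $\mathbf o_{\rm right}(uu^R)$. Since $uu^R\notin\Lambda_{\rm rev}$, Lemma 2(b) gives $uv^R\notin\Lambda_{\rm rev}$. By symmetry, $vu^R\notin\Lambda_{\rm rev}$. However, one of $u$ and $v$ has an $a$ at the first position where they differ, so one of these two chains belongs to $\Lambda_{\rm rev}$. This is a contradiction. ∎
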